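# Dueling Bandits without Bad Duels: Optimal Per-Round Regret for Every Smoothness and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the $T^{3/4}$ regret bound of Yue and Joachims (2009) for dueling bandits with a concave utility and an unknown link. Our algorithm has $\tilde O(\sqrt T)$ regret and, with high probability, also controls the regret of every single duel. For a utility of smoothness $\beta\ge1$, duel $t$ has regret $\tilde O(t^{-\beta/(2\beta+1)})$. The algorithm does not know $\beta$, and the leading term depends on the dimension $d$ only through logarithms. With a second algorithm for $d\le2$ and matching lower bounds, we show that the optimal exponent is $\beta/(2\beta+\min\{1,(d-1)/2\})$ for all $\beta$ and $d$.

## 1. Introduction

A search engine that tunes itself by interleaving pairs of rankings runs each experiment on a real user. Low cumulative regret means that these users are served well on average, but it allows a very poor ranking at any time. How good can *every* comparison be while the system is still learning?

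Yue and Joachims (2009) modeled such tuning as a sequence of duels in a $d$-dimensional convex set of radius $R$, with a concave utility and $L$-Lipschitz preferences. Avoiding clearly bad results was among their goals. Their main theorem, however, bounds only the expected total regret of Dueling Bandit Gradient Descent (DBGD), by $O(\sqrt{RdL}\,T^{3/4})$.

Under their assumptions, we give an algorithm with two simultaneous guarantees after a polynomial burn-in. Its total regret is $\tilde O(d^3\sqrt T)$. For every $\beta\geq1$ and $H$ such that the utility is $\beta$-Hölder with constant $H$, every duel $t$ has regret

$$\tilde O\Big(H^{\frac1{2\beta+1}}(R/t)^{\frac{\beta}{2\beta+1}}+d^3/\sqrt t\Big).$$

The choice $\beta=1$, $H=L$ is always valid. The first term is the rate of nonparametric regression in *one* variable, whatever $d$ is. Another tuning lowers $d^3$ to $d^2$ in both bounds and replaces $R$ by $dR$.

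We also determine the best exponent $a$ in a per-round bound $\tilde O(t^{-a})$:

| Utility | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Lipschitz | $1/2$ | $2/5$ | $1/3$ |
| Lipschitz gradient | $1/2$ | $4/9$ | $2/5$ |
| Smoothness $\beta$ | $1/2$ | $2\beta/(4\beta+1)$ | $\beta/(2\beta+1)$ |

## 2. Related Work

Most work on continuous dueling bandits bounds total regret or final error. Kumagai (2017) obtained $\tilde O(\sqrt T)$ regret for smooth, strongly convex costs, and Saha et al. (2022) studied final error under general links. For adversarial losses, Lu et al. (2026) obtain $T^{3/4}$ in general, $T^{2/3}$ under smoothness or strong convexity, and $\sqrt T$ under both, up to logarithms. Deb et al. (2026) keep the cumulative score of the better displayed item near a baseline. These guarantees do not bound both items in every round.

With numerical feedback, $\sqrt T$ regret for general convex losses is due to Agarwal et al. (2013), and $\tilde O(d^{3/2}\sqrt T)$ is attainable (Fokkema et al., 2024; Bakhtiari et al., 2026). Our cumulative bound has a larger power of $d$. Our main contribution is the per-round guarantee that accompanies it. This criterion was introduced by Liu et al. (2024) as the *uniform last-iterate* guarantee. They attain $\tilde O(t^{-1/2})$ for finite-armed and linear bandits.

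We borrow several ideas. Cautious expansion appears in safe optimization (Sui et al., 2015). Slow sweeps and stopping-time lower bounds appear in bandits with monotone actions (Chen, 2021). Our stopping rule is a change detector in the style of Lorden (1971), and it adapts through many window lengths in the spirit of Lepski (1990). Center-of-gravity methods with noisy values are analyzed by Lattimore (2024) and Carpentier (2024). We combine them with the shortened steps of Frank and Wolfe (1956). Our gradient estimate is a Gaussian form of that of Flaxman et al. (2005), differentiated through the link as in Lu et al. (2026).

## 3. The Dueling Bandits Problem with Per-Round Regret

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\mathcal W\subseteq R\mathbb B$ be compact and convex. By passing to its affine hull, we may assume it has interior. In round $t$ the learner picks $w_t,w_t'\in\mathcal W$ and sees the outcome of an independent comparison with

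$$P(w\succ w')=\sigma(v(w)-v(w'))=\tfrac12+\epsilon(w,w').$$

For a maximizer $w^*$ of $v$, the per-round and total regrets are

$$\rho_t=\epsilon(w^*,w_t)+\epsilon(w^*,w'_t),\qquad \Delta_T=\sum_{t\le T}\rho_t .$$

Note that $\rho_t$ concerns the points actually shown, with no averaging over the learner's randomness.

### 3.1. Modeling Assumptions

The utility $v$ is concave and $L_v$-Lipschitz. The link $\sigma$ is nondecreasing, concave on $[0,\infty)$, and satisfies $\sigma(-y)=1-\sigma(y)$. Its derivative is $L_2$-Lipschitz, and $L_\sigma=\sigma'(0)>0$. These are the assumptions of Yue and Joachims, without strict concavity or differentiability of $v$. Put $L=L_\sigma L_v$. The learner knows $\mathcal W$, $R$, and a bound $D\ge\max\{1,2RL\}$, which it uses only inside a logarithm.

We normalize by setting

$$f(w)=L_\sigma(v(w^*)-v(w)),\qquad \phi(y)=\sigma(y/L_\sigma)-\tfrac12,\qquad b=\frac{L_\sigma^2}{2L_2}.$$

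The loss $f$ is convex and $L$-Lipschitz, with $0\le f\le D$ and $\epsilon(x,w)=\phi(f(w)-f(x))$. The assumptions give

$$0\le\phi'\le1,\qquad \phi'\ge\tfrac12\text{ on }[-b,b],\qquad \phi(2y)\le2\phi(y)\text{ for }y\ge0. \tag{1}$$

In particular $b\le1$, and for all $x,w\in\mathcal W$,

$$\epsilon(w^*,w)=\phi(f(w))\le f(x)+\epsilon(x,w). \tag{2}$$

For an integer $k\ge1$ and $s>0$, let $E_k(s)$ be the least number such that, on every segment of length at most $s$ in $\mathcal W$, some polynomial of degree at most $k$ is uniformly within $E_k(s)$ of $f$.

For $\beta\ge1$, call $f$ *$(\beta,H)$-smooth* if along every unit-speed segment its derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. Taylor's theorem then gives $E_{\lceil\beta\rceil}(s)\le Hs^\beta$.

## 4. Algorithm & Analysis

Algorithm 1, Dueling Bandit Cautious Cuts (DBCC), keeps an anchor $x$ and a search region $P$. It probes a short way from $x$ toward the centroid of $P$. If this finds an improvement, the anchor moves. Otherwise part of $P$ is cut away.

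The inputs include a confidence level $\alpha\le1/2$ and a trade-off parameter $q\in[1,d]$. Stage $j$ uses

$$h=2^{-j},\qquad \Lambda=\Big\lceil C_0\ln\frac{dD}{\alpha h}\Big\rceil,\qquad M=\frac{9\Lambda}{h^2},\qquad \kappa=\frac qd .$$

The letter $C$ denotes absolute constants. The absolute constant $C_0$ is large enough that each of the finitely many polynomials in $d,D,1/h,\Lambda$ arising below is at most $e^{\Lambda/100}$. A stage is *fine* if $4h<b$. The algorithm need not know which stages are fine.

**Algorithm 1** Dueling Bandit Cautious Cuts

```
Input: W, R, D, α, q, any x in W
for stage j = 1, 2, ... do
    P ← W
    while this stage has made fewer than dΛ cuts do
        z, Σ ← mean and covariance of the uniform law on P
        y ← Probe(x, x + κ(z − x))      // y = x + λ(z − x), 0 < λ ≤ κ
        if Test(y, x) raises an alarm then
            x ← y                                        // move
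        else
            u ← Cut(y, λ Σ^{1/2})
            P ← {w in P : u · Σ^{−1/2}(w − z) ≤ 1/4}     // cut
```

Theorem 1 will show that, for $q=1$, the regret of round $t$ is bounded by the best trade-off between a bias $E_k(s)$ and a noise term of order $k\sqrt{R/(st)}$, plus a term of order $kd^3/\sqrt t$.

**Analysis Approach.** We first show that a slow walk along a segment stops before the loss becomes large. We then compute cuts using only short walks and points already shown to be good. Finally, we bound the distance walked. Moves are paid for by the decrease in $f$, and the remaining probes are short, so for $q=1$ a stage after the burn-in walks only $\tilde O(R)$ in total. This removes $d$ from the leading term. Smoothness enters only through the following fact.

**Observation 1.** *Let $x,w\in\mathcal W$ satisfy $f(w)\ge\max\{f(x),8E_k(s)\}$. Then $f\ge f(w)/2$ at every point of $[x,w]$ within distance $\min\{s,\|w-x\|\}/(8k^2)$ of $w$.*

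*Proof.* Put $F=f(w)$ and $s'=\min\{s,\|w-x\|\}$. By convexity, $0\le f\le F$ on $[x,w]$. On the last piece of length $s'$, take a polynomial $p$ of degree at most $k$ within $F/8$ of $f$. Then $|p-F/2|\le F$ there. Markov's polynomial inequality says that a polynomial of degree $k$ bounded by $F$ on an interval of length $s'$ has derivative bounded by $2k^2F/s'$. So $p$ changes by at most $F/4$ over the stated distance, and $f$ by at most $F/2$. □

### 4.1. Probing a Segment

A *scan* duels an incumbent $x$ against a list of challengers in order. It records $Y=1/2$ when $x$ wins and $Y=-1/2$ otherwise. It stops with an *alarm* as soon as, for some $l$, its last $l$ outcomes sum to at least $lh+\sqrt{l\Lambda}$. A scan shorter than $M$ rounds is padded to length $M$ with duels $(x,x)$.

**Test**$(x,w)$ is the scan of $M$ copies of $w$ against $x$.

**Probe**$(x,x')$ has three steps.

1. Scan against $x$ the *walk*
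$$p_i=x+e^{i/m-\Lambda}(x'-x),\quad i=1,\dots,m\Lambda,\qquad m=\Big\lceil M\Big(1+\frac{d^3\|x'-x\|}{2\kappa R}\Big)\Big\rceil .$$
2. If there was no alarm, run Test$(x,x')$. If that also gives no alarm, return $x'$ and call the probe *clear*.
3. Otherwise let $p$ be the last challenger from the list. Bisect $[x,p]$ a total of $\Lambda$ times by testing the midpoint against $x$, keeping the near half after an alarm and the far half otherwise. Return the far endpoint and call the probe *blocked*.

A probe uses at most

$$C\Lambda M\big(1+d^3\|x'-x\|/(\kappa R)\big) \tag{3}$$

rounds.

Let $\mu_t$ be the conditional mean of $Y_t$. By the Azuma–Hoeffding inequality, with probability at least $1-2e^{-\Lambda}$, every window of $l$ consecutive rounds among the first $e^{\Lambda/2}$ rounds of a stage has $|\sum(Y_t-\mu_t)|<\sqrt{l\Lambda}$. We work on this event. Lemma 3 will confirm that the stage ends within these rounds.

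Call $f(w)-f(x)$ the *rise* of a challenger $w$. An alarm implies that some challenger had $\mu_t>h$, and hence rise above $h$.

Conversely, take any $l$ consecutive unpadded rounds of a scan. The first $l-1$ of them caused no alarm, so

$$\frac1l\sum\mu_t\le h+3\sqrt{\Lambda/l}=h\big(1+\sqrt{M/l}\big). \tag{4}$$

Thus a test without an alarm has $\mu_t\le2h$. In a fine stage, (1) then bounds the rise by $4h$. Also, (2), (4) and the padding show that the average of $\rho_t$ over any scan is at most

$$2f(x)+2h. \tag{5}$$

**Lemma 1.** *In a fine stage, the output of a clear probe has rise at most $4h$, and the output of a blocked probe has rise in $(h,5h]$. Every challenger $w$ in Probe$(x,x')$ satisfies $\epsilon(w^*,w)\le2f(x)+\Gamma$, where*

$$\Gamma=\inf_{k\ge1,\ s>0}\Big\{8E_k(s)+8kh\Big(1+\sqrt{\frac{2qR}{d^4s}}\Big)\Big\}.$$

*Proof.* The clear case was just shown. In the blocked case some challenger had rise above $h$, so by convexity $p$ does too. During bisection, the far endpoint has rise above $h$ and the near endpoint has rise at most $4h$. At the end their losses differ by at most $D2^{-\Lambda}\le h$.

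For the last claim, every tested point lies between $x$ and a walk point already shown. By convexity it suffices to treat a walk point $p_i$. Fix $k$ and $s$, and put $F=f(p_i)$ and $\varrho=\|p_i-x\|$. The claim is immediate if $F<8E_k(s)$ or $F\le f(x)+h$. Otherwise $i>m$, because $De^{1-\Lambda}\le h$.

Since $\|p_i-p_{i-a}\|\le\varrho a/m$, Observation 1 gives $f\ge F/2$ at the last

$$l=\big\lceil m\min\{1,s/\varrho\}/(8k^2)\big\rceil\le m$$

challengers up to $p_i$. In each of these rounds, (1) and (2) give $\phi(F)\le2f(x)+2\mu_t$. Averaging with (4) yields

$$\phi(F)\le2f(x)+2h\big(1+\sqrt{M/l}\big).$$

Finally, $m\ge M$ and $m\ge Md^4\varrho/(2qR)$, so $M/l\le8k^2\max\{1,2qR/(d^4s)\}$. □

### 4.2. Estimating Cuts

Random perturbations may be unsafe near a steep rise in $f$. The next procedure first searches for a center and a radius at which they are both safe and informative.

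**Cut**$(y,A)$ requires $y+A\mathbb B\subseteq\mathcal W$ and $\|A\|\le\kappa R$. We identify $\zeta$ with $y+A\zeta$ and write $G(\zeta)=f(y+A\zeta)$. Each $\xi$ below is a fresh standard Gaussian vector, replaced by $0$ if $\|\xi\|>\sqrt{d\Lambda}$.

1. Set $a_0=0$. At level $i=0,1,\dots$, put $\gamma_i=2^{-i}/(32\sqrt{d\Lambda})$. Draw $\Lambda$ vectors $\xi$ and run Probe$(a_i,a_i+\gamma_i\xi)$ for each. If one is blocked and $i<\Lambda$, let $a_{i+1}$ be its output and go to the next level. Otherwise set $J=i$ and $a=a_J$.
2. Put $\delta=\gamma_J/(32\sqrt\Lambda)$ and $n=2^{28}d^3\Lambda^3/h^2$. Duel the incumbent $a$ against $n$ *samples* $a+\delta\xi$. Let $\hat g$ be the average of $Y\xi$, and return $u=\hat g/\|\hat g\|$ (any unit vector if $\hat g=0$).

All points used have $\|\zeta\|\le1/16$, so they are feasible. Probes at level $i$ have length at most $2^{-i}\kappa R$. By (3), the call takes at most $Cd^3\Lambda^3M$ rounds.

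**Lemma 2.** *Consider a call to Cut in a fine stage, and fix a vector $\zeta^\circ$ before the call. Outside a further event of probability at most $e^{-\Lambda/10}$:*

*(a) every $a_i$ and every sample has loss at most $f(y)+6\Lambda h$;*

*(b) if $\|\zeta^\circ\|\le2d$ and $G(\zeta^\circ)\le G(0)-h$, then $u\cdot\zeta^\circ\le1/4$.*

*Proof.* Extend $f$ to a convex $L$-Lipschitz function on $\mathbb R^d$, so that $G$ is $D$-Lipschitz. We analyze untruncated Gaussians and count any truncation as a failure. This has probability at most $2de^{-\Lambda/2}$ per draw.

*Safety.* Let $\Phi$ be the standard normal distribution function, and define the closed convex sets

$$K_i=\{\xi:G(a_i+\gamma_i\xi)\le G(a_i)+4h\}.$$

The probability that $K_i$ has Gaussian measure below $\Phi(1)$ and yet contains all $\Lambda$ draws is at most $\Phi(1)^\Lambda\le e^{-\Lambda/6}$. Exclude this at every level. No probe can be blocked at level $\Lambda$, since $D2^{-\Lambda}\le h$. Hence all probes at level $J$ are clear, and $K=K_J$ has measure at least $\Phi(1)$.

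By separation, $K\supseteq\mathbb B$, so $\sqrt\Lambda K\supseteq K+(\sqrt\Lambda-1)\mathbb B$. Gaussian isoperimetry (Borell, 1975) states that the $r$-neighborhood of a set of measure $\Phi(c)$ has measure at least $\Phi(c+r)$. Therefore $K'=\sqrt\Lambda(K\cap-K)$ has measure at least $1-2e^{-\Lambda/2}$.

For $\xi\in K'$, the convex function $\psi(\tau)=G(a+\tau\delta\xi)-G(a)$ has $\psi(0)=0$ and $\psi(\pm32)\le4h$. It follows that

$$|\psi(\tau)|\le h|\tau|/8\qquad\text{for }|\tau|\le32. \tag{6}$$

Exclude the event that a sample has $\xi\notin K'$. Lemma 1 gives $h<G(a_{i+1})-G(a_i)\le5h$, and (a) follows.

*The mean of $\hat g$.* Suppose that $G(\zeta)\le G(a)-h$ and $\|\zeta-a\|\le3d$. If $\xi\in K'$ and $G$ is differentiable at $p=a+\delta\xi$, then convexity and (6) give

$$\nabla G(p)\cdot(\zeta-a)\le G(\zeta)-G(p)+\psi(2)-\psi(1)\le-h+\psi(2)-2\psi(1)\le-h/2 .$$

Conditionally on step 1, Gaussian integration by parts gives

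$$\mathbf E\hat g=\delta\,\mathbf E\big[\phi'(G(p)-G(a))\nabla G(p)\big].$$

On $K'$ the weight $\phi'$ is at least $1/2$. Off $K'$, the inner product of the integrand with $\zeta-a$ is at most $3dD$. Hence

$$\mathbf E\hat g\cdot(\zeta-a)\le-\delta h/5. \tag{7}$$

*Sampling error.* Fix a unit vector $u'$. Multiplying $2Y\xi\cdot u'$ by an independent random sign gives a standard normal variable. By symmetrization, the centered version of $Y\xi\cdot u'$ is 1-sub-Gaussian. So, except with probability $2e^{-\Lambda/2}$, the error of $\hat g$ along $u'$ is at most

$$\nu=\sqrt{\Lambda/n}=2^{-14}h/(d^{3/2}\Lambda).$$

We use this along $\zeta^\circ-a$ and, if $J\ge1$, along $a-a_{J-1}$. Under the hypothesis of (b), (7) applies to $\zeta^\circ$, because $G(a)\ge G(0)$.

If $J=0$, then $a=0$ and $\delta=2^{-10}/(\sqrt d\Lambda)$. Thus $\hat g\cdot\zeta^\circ\le-\delta h/5+2d\nu<0$.

If $J\ge1$, then (7) also applies to $a_{J-1}$, and $\|a-a_{J-1}\|\le64\delta\sqrt d\Lambda$. Thus

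$$\|\hat g\|\ge \frac{h}{320\sqrt d\Lambda}-\nu\ge50d\nu .$$

Since $\hat g\cdot(\zeta^\circ-a)\le3d\nu$, we obtain $u\cdot\zeta^\circ\le1/16+3/50<1/4$.

By the choice of $C_0$, the excluded events have total probability at most $e^{-\Lambda/10}$. □

### 4.3. Regret Bounds for DBCC

We use two facts about a convex body whose uniform law has mean zero and identity covariance.

- It contains $\mathbb B$ and lies in $(d+1)\mathbb B$ (Kannan et al., 1995).
- A halfspace containing a point of norm $r$ contains at least a fraction $1/e-r$ of its volume (Bertsimas & Vempala, 2004).

With $A=\lambda\Sigma^{1/2}$, we have

$$y+A\zeta=x+\lambda(z+\Sigma^{1/2}\zeta-x). \tag{8}$$

So the first fact and $\|\Sigma^{1/2}\|\le R$ verify the requirements of Cut. By the second fact, each cut multiplies the volume of $P$ by at most $8/9$.

**Lemma 3.** *Consider a stage starting at $x_0$. With probability at least $1-\alpha h$, it lasts at most*

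$$C\,(f(x_0)/h+d)\,d^3\Lambda^5/h^2 \tag{9}$$

*rounds and, if it is fine, the following also hold.*

*(a) Its final anchor has $f(x)\le6h/\kappa$.*

*(b) Each of its rounds has $\rho_t\le3f(x_0)+33\Lambda h+\Gamma$.*

*(c) The average of $\rho_t$ over the stage is at most $2f(x_0)+24\Lambda h$.*

*Proof.* Each move lowers $f$ by more than $h$, so there are at most $f(x_0)/h$ moves. There are $d\Lambda$ cuts, and each iteration takes at most $Cd^3\Lambda^3M$ rounds. This gives (9), which is below $e^{\Lambda/2}$.

In a fine stage, Lemmas 1 and 2(a) bound the loss of every anchor, incumbent and sample by $f(x_0)+11\Lambda h$. Lemma 1 covers the other challengers, which proves (b). Inequality (5) gives (c).

For (a), draw $w^\circ$ uniformly from $w^*+(h/D)(\mathcal W-w^*)$, independently of the algorithm. Then $f(w^\circ)\le h$. The probability that $w^\circ$ lies in the final $P$ is at most

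$$\big((8/9)^\Lambda D/h\big)^d\le e^{-\Lambda/10}.$$

Exclude this event. At each cut, also exclude the failure event of Lemma 2 for $\zeta^\circ=\Sigma^{-1/2}(w^\circ-z)$.

Suppose (a) fails. Then every anchor of the stage has $f(x)-f(w^\circ)\ge5h/\kappa$. Consider a cut made while $w^\circ\in P$. We have $\|\zeta^\circ\|\le2d$, and (8) with convexity gives

$$G(\zeta^\circ)\le f(x)-5h\lambda/\kappa .$$

If the probe was clear, then $\lambda=\kappa$, and $f(x)\le f(y)+4h$ because Test$(y,x)$ gave no alarm. If it was blocked, then $f(x)<f(y)-h$. In both cases $G(\zeta^\circ)\le G(0)-h$, so $w^\circ$ survives the cut by Lemma 2(b). By induction it lies in the final $P$, a contradiction.

The total failure probability is at most $2e^{-\Lambda}+(d\Lambda+1)e^{-\Lambda/10}\le\alpha h$. □

The main result follows by summing over stages.

**Theorem 1.** *Let $\ell_t=\ln(dDt/\alpha)$ and*

$$t_0=C\Big(\frac{d^3D}{b^3}+\frac{d^4}{b^2}\Big)\ln^5\frac{dD}{\alpha b}.$$

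*With probability at least $1-\alpha$, DBCC satisfies, for all $T$,*

$$\Delta_T\le t_0+C\ell_T^{6}\,\frac{d^3}{q}\sqrt T, \tag{10}$$

*and, for all $t>2t_0$, all integers $k\ge1$ and all $s>0$,*

$$\rho_t\le8E_k(s)+Ck\,\ell_t^{7/2}\Big(\sqrt{\frac{qR}{st}}+\frac{d^3}{q\sqrt t}\Big). \tag{11}$$

*Proof.* Since $\sum_j\alpha2^{-j}=\alpha$, we may assume the conclusions of Lemma 3 in all stages. The first fine stage has $h\ge b/8$. By (9), it ends within $t_0$ rounds of the start.

Each later stage begins with $f(x_0)\le12h/\kappa\le12dh$, by Lemma 3(a). It therefore lasts at most $Cd^4\Lambda^5/h^2$ rounds. Suppose round $t$ lies in such a stage. The samples of the preceding stage alone give

$$t\ge d^4/h^2, \tag{12}$$

and hence $\Lambda\le C\ell_t$.

If also $t>2t_0$, summing the geometrically increasing bounds on the stage lengths gives $t\le Cd^4\Lambda^5/h^2$. Thus $h\le Cd^2\ell_t^{5/2}/\sqrt t$. Substituting this in Lemma 3(b) proves (11).

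By Lemma 3(c), each of these stages has total regret at most $Cd^4\Lambda^6/(\kappa h)$. Sum up to and including the stage containing $T$, and use $1/h\le\sqrt T/d^2$ from (12). This proves (10). □

**Corollary 1.** *With $q=d$ and $\alpha=1/T$, where $T\ge2$, DBCC has $\mathbf E[\Delta_T]\le t_0+\tilde O(d^2\sqrt T)$.*

*Proof.* The failure event contributes at most $\alpha T=1$. □

**Corollary 2.** *Take $q=1$. On the event of Theorem 1, for every $(\beta,H)$ such that $f$ is $(\beta,H)$-smooth and every $t>2t_0$,*

$$\rho_t\le C\beta\,\ell_t^{7/2}\Big(H^{\frac1{2\beta+1}}(R/t)^{\frac\beta{2\beta+1}}+\frac{d^3}{\sqrt t}\Big).$$

*If $v$ is a polynomial of degree at most $k$, then $\rho_t\le Ck\,\ell_t^{7/2}d^3/\sqrt t$.*

*Proof.* In (11), take $k=\lceil\beta\rceil$ and $s=(R/(H^2t))^{1/(2\beta+1)}$. For a polynomial, $E_k\equiv0$, so let $s\to\infty$. □

### 4.4. Practical Considerations

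DBCC needs neither the horizon, the link, nor the smoothness. One walking speed serves all smoothness classes, and the analysis chooses the best window afterwards. The constants and logarithms are not optimized, however, and the DBGD bound remains smaller at short horizons. We count duels only. Centroids and covariances are assumed to be computed exactly, and we make no claim about running time.

## 5. Optimal Per-Round Rates

### 5.1. The Line and the Plane

For $d\le2$, it is cheaper to map the whole near-optimal region than to walk across it. We use the nearest-point approximation of convex bodies due to Dudley (1974) and Bronshteyn and Ivanov (1975). In this subsection, constants may depend on $R,D,b,\beta,H$.

**Theorem 2.** *Let $d\le2$, let $f$ be $(\beta,H)$-smooth, and let $b,\beta,H$ be known. There is an algorithm that, with probability at least $1-\alpha$, has*

$$\rho_t=\tilde O\big(t^{-\beta/(2\beta+(d-1)/2)}\big)\quad\text{for all }t.$$

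*Proof.* Let $h<b/4$ be a power of two. Run DBCC with $q=d$ on any convex body inside $\mathcal W$, through the stage of precision $h/8$. By Lemma 3, this finds a point within $h$ of the minimum on that body in $\tilde O(h^{-2})$ rounds, without leaving the body. Call this *optimizing* over the body. Give the $i$-th optimization or separate test below the confidence parameter $\alpha/(2i^2)$, and assume all succeed.

We work in phases, halving $h$ each time from an initial power of two $h_1<b/4$. Put $V=\max\{20,D/h_1\}$. We maintain a convex body $P$, initially $\mathcal W$, such that

$$w^*\in P,\qquad f\le Vh\ \text{ on }P. \tag{13}$$

All duels of a phase take place in $P$, so $\rho_t\le2Vh$. Set

$$k=\lceil\beta\rceil,\qquad s=(h/H)^{1/\beta},\qquad \eta=\frac{\min\{1,s/(2R)\}}{16k^2V}.$$

*A phase.* Choose affine coordinates in which $\mathbb B\subseteq P\subseteq3\mathbb B$. Optimize over $P$ to obtain $x$ with $f(x)\le h$. Take a $\sqrt\eta$-net of the sphere of radius 4, with $O(\eta^{-(d-1)/2})$ points.

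For a net point $p$, *accept* a radius $r$ if $P\cap(p+r\mathbb B)$ has interior and optimizing over it gives a point $y$ for which Test$(x,y)$, at precision $h$, raises no alarm. Acceptance implies $f(y)\le5h$. Every $r>\|p-w^*\|$ is accepted, since then $f(y)\le h$. Bisection on $[0,8]$ therefore finds $y_p\in P$ with

$$f(y_p)\le5h,\qquad\|p-y_p\|\le\|p-w^*\|+\eta .$$

Let $U$ be the convex hull of the points $y_p$ and the set $x+(P-x)/V$. Then $f\le5h$ on $U$, and $U\supseteq o+\mathbb B/V$ for $o=(1-1/V)x$. The next body is

$$P'=P\cap\big(o+(1+2V\eta)(U-o)\big).$$

*The optimum survives.* Let $u$ be a unit vector. Choose a net point $p$ within $\sqrt\eta$ of the point where the ray from $w^*$ along $u$ meets the sphere. Then $a=u\cdot(p-w^*)\ge1/2$, so $\|p-w^*\|\le\sqrt{a^2+\eta}\le a+\eta$. Hence

$$u\cdot y_p\ge u\cdot p-a-2\eta=u\cdot w^*-2\eta .$$

As $u$ was arbitrary, $w^*\in U+2\eta\mathbb B\subseteq U+2V\eta(U-o)$. Thus $w^*\in P'$.

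*The loss bound halves.* Write $w\in P'$ as $o+(1+2V\eta)(y-o)$ with $y\in U$. In the original coordinates,

$$\|w-y\|\le2V\eta\|w-o\|\le\min\{s,\|w-o\|\}/(8k^2).$$

Since $E_k(s)\le h$, Observation 1 gives $f(w)\le\max\{f(o),8h,2f(y)\}\le10h\le Vh/2$. This restores (13).

The phase of precision $h$ ends by round $\tilde O(h^{-2-(d-1)/(2\beta)})$. Solving for $h$ proves the theorem. □

### 5.2. Lower Bounds

Take $\mathcal W=\mathbb B$ and the logistic link, so that $\phi(y)=\frac12\tanh2y$. A general radius follows by replacing $H$ with $HR^\beta$. Since $\phi'\ge1/2$ on $[0,2/5]$,

$$y>2r\ \text{ and }\ 0<r<1/5\quad\Longrightarrow\quad\phi(y)>r. \tag{14}$$

Fix $\beta\ge1$ and $H\ge1$. Let $\mathcal F$ consist of the differentiable, strictly convex, $H$-Lipschitz, $(\beta,H)$-smooth losses. These instances satisfy all the assumptions of Yue and Joachims. Call a positive sequence $(r_t)$ an *envelope* if some algorithm, which may know the link and the class, satisfies

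$$\Pr(\rho_t\le r_t\text{ for all }t)\ge3/4\qquad\text{for every }f\in\mathcal F .$$

The same guarantee then holds for uniform limits of such losses. Indeed, over any finite horizon the laws of the histories converge in total variation, and the regrets converge uniformly.

The hard instances hide a faint slope toward one of many caps. Once it finds the slope, the learner must enter that cap while checking for a wall at every depth.

**Lemma 4.** *Let $(r_t)$ be an envelope. Put $H_0=H/(2\lceil\beta\rceil!)$, and fix $0<\eta\le1/8$ and an integer $t_1\ge4^\beta\eta^{1-\beta}/H_0$. Suppose there is a first round $t_2$ with $r_{t_2}\le\eta/(32t_1)$. Define*

$$\omega_t=\min\{\eta,(10r_t/H_0)^{1/\beta}\}\ \text{ if }r_t<1/5,\qquad\omega_t=\eta\ \text{ otherwise}.$$

*Then*

$$\eta\le16H_0^2(8\eta)^{\frac{d-1}2}\sum_{t\le t_1}\omega_t^{2\beta+1}+3H_0^2\sum_{t_1<t<t_2}\omega_t^{2\beta+1}. \tag{15}$$

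*Proof.* Put $\theta=1/(4t_1)$ and raise $r_{t_2}$ to $\theta\eta/8$. This is harmless, as the sums derived below involve only $t<t_2$. Now $\theta\eta\le8r_t$ for all $t\le t_2$, and the condition on $t_1$ gives $\omega_{t_2}\le\eta/4$.

For a unit vector $u$ and $0\le c<\eta/2$, put $X(w)=u\cdot w-(1-\eta)$ and consider, up to additive constants, the losses

$$f_u(w)=\theta(1-u\cdot w),\qquad f_{u,c}(w)=f_u(w)+H_0(X(w)-c)_+^\beta .$$

Their Lipschitz and smoothness constants are at most $3H/4$. They are uniform limits of members of $\mathcal F$: add a small multiple of $\|w\|^2$, and round the corner if $\beta=1$. Let $X_t=\max\{X(w_t),X(w_t')\}$, and let $\tau$ be the first round with $X_t-c>\omega_t$.

Under $f_u$, the event $\rho_{t_2}\le r_{t_2}$ and (14) force $X_{t_2}\ge3\eta/4$. So $\tau\le t_2$ with probability at least $3/4$.

Under $f_{u,c}$, suppose $\tau=t\le t_2$. Since $X_t\le\eta$, we have $\omega_t<\eta$. Thus $r_t<1/5$, and a displayed point has $f_{u,c}>10r_t$. But $f_{u,c}((1-\eta)u)=\theta\eta\le8r_t$, so (14) gives $\rho_t>r_t$. Hence $\tau\le t_2$ has probability at most $1/4$.

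Stop the history just before the outcome of round $\min\{\tau,t_2\}$. By data processing, the KL divergence between its two laws is at least $\frac12\ln3>\frac12$. Bernoulli laws whose logits differ by $y$ have divergence at most $y^2/8$, and here the logits differ by at most $4H_0(X_t-c)_+^\beta$. Writing $\mathbf E_u$ and $\Pr_u$ for the law under $f_u$, the chain rule gives

$$\frac12\le2H_0^2\sum_{t<t_2}\mathbf E_u\Big[(X_t-c)_+^{2\beta}\,\mathbf 1\{X_t-c\le\omega_t\}\Big].$$

This law does not depend on $c$. Integrating over $c\in[0,\eta/2)$ yields

$$\frac\eta4\le\frac23H_0^2\sum_{t<t_2}\omega_t^{2\beta+1}\,{\Pr}_u(X_t>0). \tag{16}$$

Take a maximal $\sqrt{8\eta}$-separated set of unit vectors, of size $N$. The balls of that radius around them cover the sphere. Projecting onto a hyperplane and comparing volumes gives $N\ge(8\eta)^{-(d-1)/2}$. The cap $\{X>0\}$ lies at distance less than $\sqrt{2\eta}$ from $u$, so the $N$ caps are disjoint and each duel meets at most two.

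Up to round $t_1$, the likelihood ratio of $f_u$ to the zero loss is at most $(1+4\theta)^{t_1}<3$. For $t\le t_1$, the average of $\Pr_u(X_t>0)$ over the $N$ directions is therefore at most $6/N$. Averaging (16), and bounding the later probabilities by one, proves (15). □

**Theorem 3.** *Let $(r_t)$ be an envelope and put $d_*=\min\{1,(d-1)/2\}$.*

*(a) If $r_t=O(t^{-a})$, then $a\le\beta/(2\beta+d_*)$.*

*(b) There are $c_\beta,C_\beta>0$, depending only on $\beta$, such that for every integer $t_1$ with $C_\beta H\le t_1\le2^d/H^2$, some $t\in(t_1,t_1^5]$ has*

$$r_t\ge c_\beta H^{\frac1{2\beta+1}}(t\ln t)^{-\frac\beta{2\beta+1}} .$$

*Proof.* (a) Suppose $a>\beta/(2\beta+d_*)$. Then $\omega_t\le\min\{\eta,O(t^{-a/\beta})\}$ uniformly in $\eta$, and $a(2\beta+1)/\beta>1$. Hence

$$\sum_{t\ge1}\omega_t^{2\beta+1}=O(\eta^{2\beta+1-\beta/a}).$$

Let $t_1\to\infty$ in (15). The second sum vanishes, leaving $1=O(\eta^{2\beta+d_*-\beta/a})$. The exponent is positive, so this fails as $\eta\to0$.

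(b) Let $Z$ be the maximum of $t\,r_t^{2+1/\beta}$ over $(t_1,t_1^5]$. It suffices to show that $Z$ is at least a $\beta$-dependent constant times $H^{1/\beta}/\ln t_1$. We may assume $Z\le H$, so that $r_t\le(H/t)^{1/3}$ on this range.

Take $\eta=1/32$. For large $C_\beta$, Lemma 4 applies with $t_2\le t_1^5$, and $r_t<1/5$ on the range. The first term of (15) is at most $8\eta^3H^2t_12^{-d}\le\eta/2$. Therefore

$$\frac\eta2\le3H_0^2\Big(\frac{10}{H_0}\Big)^{2+1/\beta}\sum_{t_1<t\le t_1^5}\frac Zt\le C\,H_0^{-1/\beta}Z\ln t_1 . \qquad\square$$

Part (a), Corollary 2 and Theorem 2 establish the table in Section 1. In part (b), $t_1$ may be exponential in $d$, while the first term of Corollary 2 dominates after polynomially many rounds. So that term is also optimal, up to logarithms, in its dependence on $HR^\beta$ in high dimension.

## 6. Conclusion

In the model of Yue and Joachims, $\sqrt T$ total regret is compatible with a guarantee for every duel. The best per-round exponent is $\beta/(2\beta+\min\{1,(d-1)/2\})$. For $d\ge3$, one algorithm attains it for all $\beta$ at once, with a leading term that is dimension-free up to logarithms.

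Two questions remain open. Our planar algorithm uses the smoothness parameters and has no $\sqrt T$ guarantee, and we do not know whether both limitations can be removed. We also do not know the smallest power of $d$ in the total regret that is compatible with the optimal per-round rate.
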